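# Collaborative Filtering without the Graph: Statistical Redundancy and a Sharp Low-Degree Threshold at Growing Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph regularized matrix factorization presumes that a graph of similar users or items tells us something that the ratings do not. We examine this premise when the rank $k$ factors are drawn from the Gaussian prior defined by the Laplacian regularizer, rescaled to equal lengths, and observed through noisy ratings on a finite scale. With $d$ users and items in all, we construct one (inefficient) predictor that never sees the graphs. For all graphs with weights at most $2^d$, it comes within any fixed error of the best graph-aware predictor using $O(d\sqrt{k\log d}+d\log d)$ additional ratings. For $k\gg\log d$, this is a vanishing fraction of the $kd$ parameters.

Efficient prediction behaves differently. For bounded aspect ratio, rank between a power of $\log d$ and a small power of $d$, and graphs of bounded degree, we identify an explicit threshold $N_0\asymp kd$. Above it, unweighted graphs can be reconstructed exactly from the ratings in polynomial time. Below it, if the vertex labels of the graphs are hidden, no polynomial of degree up to a small power of $d$ improves appreciably on the global mean. Given the graphs, a polynomial time method succeeds above $N_0/\chi$, where $\chi\ge1$ is an explicit function of the two Laplacians.

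## 1 Introduction

In collaborative filtering, we see $N$ ratings given by $m$ users to $n$ items and wish to predict the others. When graphs on the users and the items are available, Rao, Yu, Ravikumar and Dhillon [1] fit rank $k$ factors by solving

$$\min_{W,H}\ \frac12\|\mathcal P_\Omega(Y-WH^T)\|_F^2+\frac12\left\{\operatorname{tr}(W^TL_wW)+\operatorname{tr}(H^TL_hH)\right\},\tag{1}$$

where $\Omega$ is the set of observed entries and $L_w,L_h$ are shifted graph Laplacians. They ask whether the graphs lead to better guarantees under uniform sampling. Their error bound has the usual order $k(m+n)\log(m+n)/N$, with the graphs entering through a spikiness factor.

Such a comparison mixes two advantages. One is that the factors are smooth along some graph. The other is that we are told which graph. Only the second is side information. To measure it, we keep the distribution of the ratings fixed and compare *graph-aware* methods, which receive the graphs, with *graph-blind* methods, which do not.

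We make this comparison under the prior associated with (1), with normalized factors and a finite rating scale (Section 2). Write $d=m+n$. Our contributions are the following.

- We show that a graph is worth at most $O(\sqrt{k\log d}+\log d)$ ratings per vertex. With that many additional ratings, a single graph-blind predictor comes within any fixed error of the graph-aware Bayes risk. This holds at every sample size, for all graphs with weights at most $2^d$, and for every $k\le d$.
- We give a polynomial time graph-aware method that improves on the global mean from $(1+\varepsilon)N_0/\chi$ ratings when degrees are bounded. Here $N_0\asymp k\sqrt{mn}$ does not depend on the graphs, and $\chi\ge1$ measures the correlations they induce.
- We prove that $N_0$ is the exact threshold for graph-blind low-degree polynomials. The lower bound holds even if the predictor knows both graphs and all factor vectors, and lacks only their assignment to users and items.
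- We show that above $N_0$, the ratings determine unweighted graphs of bounded degree exactly, in polynomial time. Any graph-aware method, including (1), can then be run without being given the graphs.

The last three results assume $m\asymp n$, $(\log n)^{100}\le k\le n^{1/1000}$, and degrees at most $n^{1/1000}$. Together they indicate that, at growing rank, a graph is mainly a computational resource, needed when ratings are too scarce for standard matrix completion to get started. The lower bound is unconditional for polynomials. For general polynomial time algorithms it is evidence only [16].

**Related Work and Key Differences**

Guarantees for a known graph appear in [1, 3, 4, 5], and the Gaussian interpretation of (1) is due to Zhou et al. [2]. These works do not compare against the best method that has to learn the graph. Ahn et al. [6] and later papers [7] find sharp gains from graphs drawn from block models with a few clusters. We allow arbitrary graphs, continuous factors and growing rank.

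Soloff, Guntuboyina and Jordan [8] showed that a Laplacian-type precision matrix can be estimated from $k$ fully observed samples at rate $\sqrt{\log m/k}$, provided correlations stay away from one. This is the closest antecedent of our statistical result. Our factors are unobserved and may be almost perfectly correlated. Our proof instead combines spectral sparsification [9] with the mixture argument of Yang and Barron [10].

Thresholds for matrix completion without graphs at fixed rank are studied in [11]. For a fully observed rank one Gaussian model, Zhang and Mondelli [12] found a threshold with the same dependence on the covariances as our $\chi$. Our graph-aware method adapts the walk statistics and color coding of Hopkins and Steurer [13].

Our lower bound follows the low-degree estimation framework of Schramm and Wein and of Sohn and Wein [14], including their recursive certificates and the removal of disconnected terms. Chin et al. [15] reach the Kesten–Stigum threshold in block models with many communities. Those arguments use independent latent variables. Here the hidden graph makes the factors dependent, and that dependence is what lets an unrestricted predictor cross the threshold.

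## 2 A Graph-Structured Rating Model

**Factors:** Let $E^w,E^h$ be nonnegative weighted adjacency matrices, and put $L_w=I+\mathbf{Lap}(E^w)$ and $L_h=I+\mathbf{Lap}(E^h)$. Draw $W^0\in\mathbb R^{m\times k}$ and $H^0\in\mathbb R^{n\times k}$ independently, with independent columns distributed as $\mathcal N(0,L_w^{-1})$ and $\mathcal N(0,L_h^{-1})$. The regularizer in (1) is the negative log density of this law, up to a constant. Rescale every row to length $\sqrt k$ to obtain $W,H$, with rows $w_u,h_v$, and set $Z=WH^T/\sqrt k$.

Let $\Gamma_w,\Gamma_h$ be the correlation matrices of $L_w^{-1},L_h^{-1}$, and define

$$\chi:=\|\Gamma_w\|_F\|\Gamma_h\|_F/\sqrt{mn}\ \ge1 .$$

**Ratings:** Ratings lie in a fixed finite set $\mathcal Y\subset[0,1]$. A known channel produces rating $y$ from score $z$ with probability $q(y|z)\ge1/B$, where $B$ is a constant. We assume that the mean rating $f(z)=\sum_y y\,q(y|z)$ is nondecreasing and nonconstant.

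We observe a Poisson($N$) number of ratings at independent uniform locations. Thus, given $Z$, the counts of the triples $\omega=(u,v,y)$ are independent Poisson variables with means $p\,q(y|Z_{uv})$, where $p=N/(mn)$.

Every $Z_{uv}$ is distributed as one coordinate $\zeta$ of a uniform vector of length $\sqrt k$ in $\mathbb R^k$. Define

$$q_0(y)=\mathbb E\,q(y|\zeta),\quad q_1(y)=\mathbb E\,\zeta q(y|\zeta),\quad \psi=\frac{q_1}{q_0},\quad J=\sum_y\frac{q_1(y)^2}{q_0(y)},\quad N_0:=\frac{k\sqrt{mn}}{J}.\tag{2}$$

Also put $f_0=\mathbb Ef(\zeta)$ and $f_1=\mathbb E\zeta f(\zeta)$. As $k\to\infty$, $\zeta$ becomes Gaussian, so $f_1$ and $J\in[f_1^2,1]$ stay bounded away from zero.

**Risk:** The risk of a predictor $\hat F\in\mathbb R^{m\times n}$ is $\mathcal R(\hat F)=\mathbb E\|\hat F-f(Z)\|_F^2/(mn)$, with $f$ applied entrywise. The global mean $f_0$ has risk $\mathcal R_0=\operatorname{Var}f(\zeta)$. A predictor *beats the mean* if its risk is at most $\mathcal R_0-c$ for some constant $c>0$ and all large $n$. Let $\mathcal R^\star(N)$ be the least risk of any graph-aware predictor.

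Except in Section 4, we work under the following assumption, whose exponents are not optimized.

**Assumption (A).** As $n\to\infty$, $m/n$ stays between positive constants, $(\log n)^{100}\le k\le n^{c_0}$, and all weighted degrees are at most $\Delta\le n^{c_0}$, where $c_0=1/1000$.

Throughout, $\varepsilon\in(0,1)$ is fixed. Constants $c,C$ may depend on $\varepsilon$, the channel and the aspect ratio, and on $\Delta$ when $\Delta$ is assumed bounded.

## 3 Prediction by Graph-Weighted Walks

For a rating $\omega=(u,v,y)$, let $A_\omega=\psi(y)e_ue_v^T/\sqrt k$. For odd $\ell$, consider

$$P=\sum_{\omega_1,\dots,\omega_\ell}\Gamma_wA_{\omega_1}\Gamma_hA_{\omega_2}^T\Gamma_w\cdots A_{\omega_\ell}\Gamma_h,\tag{3}$$

where the sum is over sequences of distinct observations. Each term alternates between crossing a rating and moving to a correlated user or item. Color coding approximates this sum in polynomial time.

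**Algorithm 1** Graph-weighted walks

1. Thin the sample to intensity $\lambda N_0/\chi$, where $\lambda=1+\varepsilon$. Let $\ell$ be the least odd integer with $\lambda^\ell\ge n$.
2. Give each observation one of $\ell$ colors at random. By dynamic programming over sets of colors, sum the terms of (3) that use every color. Multiply by $\ell^\ell/\ell!$.
3. Average $\lceil e^{2\ell}\rceil$ independent repetitions to get $\bar P$.
4. Return $f_0+c\,n\lambda^{-\ell}k^{-1/2}\bar P$, for a small constant $c$.

**Theorem 1.** *Assume (A).*

*(a) If $\Delta$ is bounded and $N\ge(1+\varepsilon)N_0/\chi$, then Algorithm 1 beats the mean.*

*(b) If $N\ge(1+\varepsilon)N_0$, then the graph-blind version, with $\Gamma_w,\Gamma_h$ replaced by identities and $\chi$ by $1$, beats the mean.*

*Both run in polynomial time. Averaged over their internal randomness, both are polynomials of degree $O(\log n)$ in the rating counts.*

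We prove this in Appendix B. Adjacent users satisfy $(\Gamma_w)_{uu'}\ge E^w_{uu'}/(1+\Delta)$, as shown in Appendix A. So for bounded $\Delta$, $\chi$ is bounded away from $1$ whenever either graph has a linear number of edges of constant weight.

## 4 Removing the Graph via Spectral Sparsification

Every Laplacian is spectrally close to one with a short description. We use this to replace all graph priors by a single prior.

**Theorem 2.** *Let $1\le k\le d$ and $\mathcal I=C\,d\,(\sqrt{k\log d}+\log d)$, where $C$ is an absolute constant. Consider all pairs of graphs with weights at most $2^d$.*

*(a) There is a law $Q$, depending only on $m,n,k$, such that $\mathrm{KL}(\mathrm{Law}(W^0,H^0)\,\|\,Q)\le\mathcal I$ for every such pair.*

*(b) For all $N\ge0$ and integers $M\ge1$, there is a graph-blind predictor $\hat F$, using the sample and $M$ further ratings, such that for every such pair*

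$$\mathcal R(\hat F)\le\mathcal R^\star(N)+\frac{\mathcal I}{2M}.$$

The proof is in Appendix C. When $k\ge\log d$ and $N\asymp kd$, enlarging the sample by a factor $1+\varepsilon$ leaves an excess risk of $O(\varepsilon^{-1}\sqrt{\log d/k})$.

Part (a) concerns the factors themselves. By data processing, it also holds for the data in any observation model that depends on the graphs only through the factors. This includes unnormalized factors, Gaussian noise and nonuniform sampling.

## 5 A Sharp Threshold for Graph-Blind Methods

Theorems 1 and 2 imply that a graph-blind predictor can beat the mean near $N_0/\chi$. Our main lower bound says that a low-degree one cannot do so anywhere below $N_0$.

**Theorem 3.** *Assume (A) and $N\le(1-\varepsilon)N_0$. Generate the factors on any pair of graphs, and assign their vertices to users and items by independent uniformly random bijections. Let each entry of $\hat F$ be a polynomial of degree at most $n^{c_0}$ in the rating counts. Its coefficients may depend on the graphs and on the factor vectors at their vertices, but not on the bijections. Then, for large $n$,*

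$$\mathcal R(\hat F)\ge\mathcal R_0-n^{-1/100}.$$

Appendix D contains the full proof.

**Proof Sketch:**

- We partition each graph into groups of about $n^{1/4}$ nearly uncorrelated vertices (Appendix A), and reveal the group of every user and item. What remains hidden is an independent permutation in each group.
- We bound the correlation of any polynomial with the target by a sum over connected families of ratings (Appendix D.1).
- We split each family into paths. Path weights are summable below $N_0$, and every leaf or return to a visited group contributes a negative power of $n$ (Appendices D.2 and D.3).

On the other side of the threshold, the ratings reveal the graph.

**Theorem 4.** *Assume (A) and $N\ge(1+\varepsilon)N_0$. A graph-blind polynomial time algorithm returns $\hat\Gamma_w$ such that, with probability $1-o(1)$,*

$$\max_{u,u'}\big|(\hat\Gamma_w-\Gamma_w)_{uu'}\big|\le C(\log n)^3/\sqrt k,$$

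*and likewise for the items. Suppose also that all edges have a known constant weight $\beta$ and that $\Delta$ is a known constant. Then it recovers both graphs exactly with probability $1-o(1)$.*

The proof is in Appendix E.

### 5.1 Comparison to Graph-Aware Matrix Completion

Under (A), with bounded degrees and randomly assigned vertices, Theorems 1–3 give the following picture.

| Number of ratings | Aware, polynomial time | Blind, unlimited time | Blind, degree $\le n^{c_0}$ |
|---|---|---|---|
| $(1+\varepsilon)N_0/\chi\le N\le(1-\varepsilon)N_0$ | beats the mean | beats the mean | fails |
| $N\ge(1+\varepsilon)N_0$ | beats the mean | beats the mean | beats the mean |

For the column with unlimited time, set aside intensity $\varepsilon N_0/(2\chi)$ to supply the additional ratings in Theorem 2.

Two further consequences are proved in Appendix F. The first shows that the gap can be polynomial.

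**Corollary 1.** *Assume (A), and let both graphs be disjoint unions of unweighted cliques of size $g\ge\sqrt k$. A graph-aware polynomial time method beats the mean from $O(kn(\log n)^2/g)$ ratings. A graph-blind method does so from $O(n\sqrt k(\log n)^2)$ ratings. With randomly assigned vertices, graph-blind polynomials of degree $n^{c_0}$ need $(1-o(1))N_0\asymp kn$.*

The second shows that the entropy bound in Theorem 2 is optimal up to logarithms, even at the level of the ratings.

**Corollary 2.** *Let $m,n,k$ be as in (A) and $N=2N_0$. For every law $Q'$ on samples, there are graphs for which $\mathrm{KL}(\mathrm{Law}(\text{sample})\,\|\,Q')\ge c\,n\sqrt k/(\log n)^3$.*

## 6 Discussion

We have separated the value of graph structure from the value of knowing the graph. In our model, once $k\gg\log d$, that knowledge can be replaced by $o(kd)$ ratings. Under (A) it can still matter greatly for computation below $N_0$, while above $N_0$ unweighted graphs of bounded degree can be learned efficiently.

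The results rely on growing rank and do not say that graphs are redundant at small fixed rank. We have not shown that $N_0/\chi$ is the best graph-aware threshold. An efficient version of Theorem 2 above $N_0$, for arbitrary weighted graphs, is also left open.

---

## A Geometry of the Factors

We use Bernstein's inequality [17]. A centered sum of independent Hilbert space vectors, with terms bounded by $b$ and total variance $\sigma^2$, has norm at most $C(\sigma\sqrt t+bt)$ with probability $1-2e^{-t}$. For $m\times n$ matrices, the same holds with operator norms and the matrix variance, with probability $1-de^{-t}$. Both forms extend to centered Poisson sums by infinite divisibility.

**Correlations.** The matrix $L_w^{-1}$ is entrywise nonnegative, has unit row sums, and has diagonal in $[1/(1+\Delta),1]$. Hence $\Gamma_w$ is nonnegative, with row sums at most $1+\Delta$ and eigenvalues at least $1/(1+2\Delta)$.

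The precision matrix of the marginal on a set $I$ is $L_{II}-L_{II^c}(L_{I^cI^c})^{-1}L_{I^cI}$, where $L=L_w$. This is entrywise at most $L_{II}$, because $(L_{I^cI^c})^{-1}\ge0$ and $L_{II^c}\le0$. Consequently,

$$\text{the partial correlation of }u,u'\text{ given any set of other vertices is at least }E^w_{uu'}/(1+\Delta).\tag{A.1}$$

**Groups.** Put $s=\lfloor n^{1/4}\rfloor$, $\delta=n^{c_0}/\sqrt s$, and $r_y(z)=q(y|z)-q_0(y)-q_1(y)z$.

**Lemma 1.** *Under (A), each graph has a partition into groups of size $s$ or $s+1$ such that the following event $\mathcal E$ has probability at least $1-\exp(-n^{c_0}/3)$. For every user group $I$, item group $I'$, item $v$ and $y\in\mathcal Y$, and also with users and items exchanged:*

*(i) $|\operatorname{avg}_{u\in I}q(y|Z_{uv})-q_0(y)|\le\delta$.*

*(ii) $\|\operatorname{avg}_{u\in I}w_uw_u^T-I_k\|$ and $\|\operatorname{avg}_{u\in I}r_y(Z_{uv})w_u\|$ are at most $n^{-1/9}$. Moreover, $\operatorname{avg}_{u\in I}\langle a,w_u\rangle^4\le4$ for all unit vectors $a$.*

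*(iii) The $I\times I'$ block of $r_y(Z)$ has operator norm at most $Cs/k$. Hence $\|r_y(Z)\|\le Cn/k$.*

**Proof.** Join two vertices if their correlation exceeds $1/(4s\sqrt k)$. This graph has maximum degree at most $4s\sqrt k(1+\Delta)<\lfloor m/s\rfloor$. By the Hajnal–Szemerédi theorem, it has a proper coloring with $\lfloor m/s\rfloor$ classes whose sizes differ by at most one. These are the groups.

On a group, the correlation matrix is $I+\Xi$ with $k\|\Xi\|_F^2\le1/4$. The likelihood ratio of the standardized Gaussian rows against independent rows has second moment $\det(I-\Xi^2)^{-k/2}\le2$. By Cauchy–Schwarz and a union bound, it suffices to treat independent uniform vectors, with failure probability $C\exp(-n^{c_0})$.

At that failure probability, an average of $s$ independent vectors of norm at most $b$ is within $b\delta$ of its mean. Apply this to $q(y|Z_{uv})$, $w_uw_u^T$, $r_y(Z_{uv})w_u$ and $w_u^{\otimes4}$. The third has mean zero given $h_v$, and $k^2\delta=o(n^{-1/9})$. This gives (i) and (ii).

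For (iii), the kernel $r_y(\langle w,h\rangle/\sqrt k)$ is diagonal in spherical harmonics. It has Hilbert–Schmidt norm at most $1$ and annihilates degrees $0$ and $1$. Every other degree has multiplicity at least $k^2/2$, so its squared operator norm is at most $2/k^2$.

Let $\varrho_u$ be the section of this kernel at $w_u$, so that $\|\varrho_u\|_{L^2}\le1$. Concentration gives $\|\operatorname{avg}_u\varrho_u\otimes\varrho_u\|\le2/k^2+\delta$. The Gram matrix $(\langle\varrho_u,\varrho_{u'}\rangle/|I|)$ has the same norm. It is the conditional mean of $\operatorname{avg}_{v\in I'}x_vx_v^T$, where $x_v=(r_y(Z_{uv}))_{u\in I}/\sqrt{|I|}$ and $\|x_v\|^2\le Ck$.

A second application of concentration bounds the squared norm of the block by $|I||I'|(2/k^2+Ck\delta)\le Cs^2/k^2$. There are $O(n/s)$ groups on each side, which gives the last claim. ∎

Let $A=\sum_\omega A_\omega$ over all observations, and put $\mu=pJ/k=N/(N_0\sqrt{mn})$. Given the factors, the mean and entrywise variance of $A$ are

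$$\bar A=\frac p{\sqrt k}\sum_y\psi(y)q(y|Z),\qquad V=\frac pk\sum_y\psi(y)^2q(y|Z).$$

We have $\sum\psi q_0=0$ and $\sum\psi q_1=\sum\psi^2q_0=J$. So on $\mathcal E$,

$$\|\bar A-\mu WH^T\|+\|V-\mu\mathbf 1\mathbf 1^T\|\le\frac{C\mu n}{\sqrt k},\qquad|\bar A_{uv}|\le C\mu\sqrt k,\qquad V_{uv}\le C\mu.\tag{A.2}$$

By (i), the row and column sums of $V$ are uniformly $(1+o(1))\mu n$ and $(1+o(1))\mu m$.

## B Proof of Theorem 1

In this appendix, $\Gamma_w,\Gamma_h$ denote the matrices used by the algorithm. In both cases they are nonnegative and positive semidefinite, with bounded row sums. After thinning, $\mu\|\Gamma_w\|_F\|\Gamma_h\|_F=\lambda$ and $\mu\asymp1/n$.

We claim that, in operator norm,

$$W^T\Gamma_wW=\|\Gamma_w\|_F^2\big(I+O(k^{-1/3})\big),\tag{B.1}$$

and likewise for $H$. In case (b), this follows from Lemma 1(ii). In case (a), write $W=D\Gamma_w^{1/2}G$, with $G$ standard Gaussian and $D$ diagonal. Chi-squared tails give $\|D-I\|\le k^{-1/3}$. The Hanson–Wright inequality puts every entry of $G^T\Gamma_w^2G$ within $n^{2/3}$ of its mean. These imply (B.1).

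The probability that $\mathcal E$ or (B.1) fails is at most $\exp(-(\log n)^3)$. For any factors, the conditional second moment of the output is at most $\exp(O((\log n)^2))$. The failure event is therefore negligible, and we condition on factors outside it.

### B.1 The Mean

By (A.2) and (B.1), $\Gamma_w^{1/2}\bar A\Gamma_h^{1/2}=\lambda U_wU_h^T+O(k^{-1/3})$. Here $U_w,U_h$ are the orthonormal polar factors of $\Gamma_w^{1/2}W$ and $\Gamma_h^{1/2}H$. The observations in (3) are distinct and $\ell k^{-1/3}\to0$, so

$$\mathbb EP=\Gamma_w\bar A\Gamma_h\bar A^T\cdots\bar A\Gamma_h=\lambda^\ell\,\Gamma_w^{1/2}\big(U_wU_h^T+o(1)\big)\Gamma_h^{1/2}.$$

Since $Z$ has rank $k$, this gives $\langle\mathbb EP,Z\rangle\ge c\lambda^\ell n\sqrt k$. Bounding two factors of $\bar A$ by $\|\bar A\|_F\le C\sqrt k$ gives $\|\mathbb EP\|_*\le C\lambda^\ell k$. Lemma 1(iii) gives $\|f(Z)-f_0-f_1Z\|\le Cn/k$. Therefore

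$$\langle\mathbb EP,f(Z)-f_0\rangle\ge c\lambda^\ell n\sqrt k.\tag{B.2}$$

### B.2 The Second Moment

We show that $\mathbb E\|P\|_F^2\le C\lambda^{2\ell}k$. By the multivariate Mecke formula, this expectation is a sum over partial matchings between the positions in two copies of (3). A matched pair uses the same entry in both copies and contributes $V_{uv}$. An unmatched position contributes $\bar A$. The empty matching gives $\|\mathbb EP\|_F^2\le C\lambda^{2\ell}k$.

**Runs.** Each matched pair has a user end and an item end. Glue two ends if they are joined directly by a factor $\Gamma$ in both copies. This arranges the matched pairs into $r\ge1$ *runs*, with $2r$ remaining ends.

Summing over the interior indices of a run of length $a$ gives a product $V(\Gamma\circ\Gamma)V^T\cdots$ with $a$ factors $V$ or $V^T$, where $\circ$ is the entrywise product. Since $\mathbf 1^T(\Gamma\circ\Gamma)\mathbf 1=\|\Gamma\|_F^2$, (A.2) gives

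$$\|(\Gamma_w\circ\Gamma_w)^{1/2}V(\Gamma_h\circ\Gamma_h)^{1/2}\|\le\lambda+O(k^{-1/2}).$$

Rows and columns of $V$ have norm $O(n^{-1/2})$. So each entry of the product is at most $C\lambda^a/n$.

**Links.** The remaining factors join the $2r$ ends through $2r$ *links*. Two are *closing links*, which pass from one copy to the other through the summed row or column index of $P$.

Call a link *bare* if it contains no $\bar A$. A bare link is $\Gamma$ or $\Gamma^2$. A link with $b\ge1$ factors $\bar A$ has Frobenius norm at most $C\lambda^b\sqrt k$. Its entries are at most $C\lambda^bk/n$, by (A.2) and because rows and columns of $\bar A$ have norm $O(\sqrt{k/n})$.

Each end meets one link in each copy, so the links form cycles. Take absolute values, bound every run by its largest entry, and extract the powers of $\lambda$. Their product is $\lambda^{2\ell-a}$, where $a$ is now the total number of matched pairs. Assign a factor $n^{-1/2}$ to every end. Up to $C^j$, a cycle of $j$ links then has weight at most

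$$n^{1-j/2}\quad\text{if all its links are bare},\qquad k^{\max(1,j/2)}n^{-j/2}\quad\text{otherwise}.$$

Going around a cycle, we switch copies at each end and at each closing link. Hence $j$ has the parity of the number of closing links in the cycle. A bare cycle of length two must contain both closing links, since otherwise its ends would have been glued.

It follows that every cycle has weight at most $n^{-j/4}$ times $n^{1/4}$ per closing link, except that a bare loop has an extra factor $n^{1/2}$. If there are $t\le2$ bare loops, the matching contributes at most

$$C^r\lambda^{2\ell-a}\,n^{(1+t-r)/2}.$$

There are at most $(2\ell^3)^r$ matchings with $r$ runs. Those with $r\ge t+1$ therefore contribute at most $C\ell^9\lambda^{2\ell}\le k\lambda^{2\ell}$ in total.

If $r\le t$, the runs are a common prefix, a common suffix, or both. When one run covers everything, the contribution is at most $Cn\lambda^\ell\le C\lambda^{2\ell}$. Otherwise the one remaining cycle is not bare, and the weights above give $Ck\lambda^{2\ell-a}$. These terms are summable over the lengths of the runs because $\lambda>1$. This proves the bound.

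### B.3 Conclusion

Given the data, step 2 of Algorithm 1 is unbiased for $P$. In its second moment, each matching is multiplied by a number in $[0,e^{2\ell}]$. We bounded every matching in absolute value, so averaging gives $\mathbb E\|\bar P\|_F^2\le C\lambda^{2\ell}k$. By (B.2),

$$mn\big(\mathcal R(f_0+\theta\bar P)-\mathcal R_0\big)\le-2c\,\theta\lambda^\ell n\sqrt k+C\theta^2\lambda^{2\ell}k+o(1).$$

The choice of $\theta$ in step 4 makes this at most $-cn^2$. The running time is $e^{O(\ell)}\operatorname{poly}(n)$. Averaging over thinning and colors gives a polynomial of degree $\ell$ and does not increase the risk. ∎

## C Proof of Theorem 2

(a) Let $\theta=\min\{1/4,(\log d/k)^{1/4}\}$. By [9], there is a weighted graph $E'$ with at most $Cm/\theta^2$ edges such that

$$(1-\theta)\mathbf{Lap}(E^w)\preceq\mathbf{Lap}(E')\preceq(1+\theta)\mathbf{Lap}(E^w).$$

Its weights are at most $2m2^d$. Delete the edges of weight below $\theta/(2m)$, which changes the Laplacian by at most $\theta$ in norm. Round the other weights down to powers of $1+\theta$. The resulting shifted Laplacian $L'$ satisfies $(1-2\theta)L_w\preceq L'\preceq(1+\theta)L_w$.

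Each edge has at most $m^2$ positions and $Cd/\theta$ weights. So $L'$ lies in a fixed set $\mathcal L$ with $\log|\mathcal L|\le Cm\theta^{-2}\log d$. Let $Q_w$ be the uniform mixture of the priors indexed by $\mathcal L$. If $x_i$ are the eigenvalues of $L_w^{-1}L'$, then

$$\mathrm{KL}(\mathrm{Law}(W^0)\|Q_w)\le\log|\mathcal L|+\frac k2\sum_{i=1}^m(x_i-1-\log x_i)\le Cm\Big(\frac{\log d}{\theta^2}+k\theta^2\Big).$$

Define $Q_h$ in the same way and take $Q=Q_w\otimes Q_h$.

(b) Let $\hat F_t$ and $F_t^\star$ be the posterior means of $f(Z)$ under $Q$ and under the true prior, given the sample and $t-1$ further ratings. These are also the predictive means of the next rating at each location.

By data processing and the chain rule, the expected divergences between the two predictive laws sum to at most $\mathcal I$ over $t\le M$. Ratings lie in $[0,1]$ and locations are uniform, so Pinsker's inequality gives

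$$\sum_{t\le M}\frac{\mathbb E\|\hat F_t-F_t^\star\|_F^2}{mn}\le\frac{\mathcal I}2.$$

By orthogonality, $\mathcal R(\hat F_t)$ equals $\mathcal R(F_t^\star)$ plus the $t$-th summand. Also $\mathcal R(F^\star_t)\le\mathcal R^\star(N)$. Take $\hat F=M^{-1}\sum_t\hat F_t$ and use convexity. ∎

## D Proof of Theorem 3

Condition on the factor vectors at the vertices of the graphs, and on the group from Lemma 1 to which each user and item is assigned. The assignments within groups are then independent uniform bijections. We work on $\mathcal E$, and all expectations below are conditional.

Fix an entry $(u_0,v_0)$, and put $X=f(Z_{u_0v_0})-f_0$ and $D=\lfloor n^{c_0}\rfloor$. We prove that every polynomial $\varphi$ of degree at most $D$ satisfies

$$(\mathbb EX\varphi)^2\le Cn^{-0.012}\,\mathbb E\varphi^2.\tag{D.1}$$

This implies $\mathbb E(X-\varphi)^2\ge\mathbb EX^2-Cn^{-0.012}$. The theorem follows because $|X|\le1$ and $\mathcal E^c$ has negligible probability.

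For $\omega=(u,v,y)$, put

$$\bar q_\omega=\mathbb E\,q(y|Z_{uv}),\qquad\nu_\omega=p\,\bar q_\omega,\qquad K_\omega=q(y|Z_{uv})/\bar q_\omega-1.$$

View $K_\omega$ as a kernel between the groups of $u$ and $v$, with their uniform probability measures. Then $1+K_\omega\in[1/B,B]$, and its overall mean is zero. By Lemma 1, $|\bar q_\omega-q_0(y)|\le\delta$, the row and column means of $K_\omega$ are at most $2B\delta$ in absolute value, and its operator norm is at most

$$\lambda_\omega:=|\psi(y)|/\sqrt k+C/k,\qquad\text{where }C\ge1.$$

### D.1 A Bound by Connected Families

For a sequence $S$ of triples, write $K^S=\prod_{\omega\in S}K_\omega$, and define $\nu^S,\lambda^S$ similarly. Put $\Pi_S=\prod_{\omega\in S}(1+K_\omega)$ and $\mathbb E_S[\cdot]=\mathbb E[\Pi_S\,\cdot\,]/\mathbb E\Pi_S$. Let $\sum'_S$ denote a sum over sequences of length at most $D$, with weight $1/|S|!$. Define $\kappa$ recursively by

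$$\mathbb E[XK^S]=\sum_{T\subseteq S}\kappa(T)\,\mathbb E_T[K^{S\setminus T}],\tag{D.2}$$

where subsets refer to positions in the sequence.

Let $\Phi(\rho)$ be the mean of $\varphi$ under independent Poisson counts with intensities $\rho$. It is a polynomial of degree at most $D$. The true intensities are $\rho=\nu(1+K)$. Parseval's identity for Poisson–Charlier polynomials, followed by Jensen's inequality, gives

$$\mathbb E\varphi^2=\sum\nolimits'_T\nu^T\,\mathbb E\big[\Pi_T(\partial_T\Phi(\rho))^2\big]\ge\sum\nolimits'_T\nu^T(\mathbb E\Pi_T)\big(\mathbb E_T\partial_T\Phi(\rho)\big)^2.$$

Expanding $\Phi$ at $\nu$, substituting (D.2), and resumming gives

$$\mathbb EX\varphi=\sum\nolimits'_S\nu^S\,\partial_S\Phi(\nu)\,\mathbb E[XK^S]=\sum\nolimits'_T\nu^T\kappa(T)\,\mathbb E_T\partial_T\Phi(\rho).$$

By Cauchy–Schwarz,

$$(\mathbb EX\varphi)^2\le\mathbb E\varphi^2\cdot\sum\nolimits'_S\frac{\nu^S\kappa(S)^2}{\mathbb E\Pi_S}.\tag{D.3}$$

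Regard $S$ as a bipartite multigraph on users and items, with *roots* $u_0,v_0$. For connectivity, treat the two roots as joined. Call $S$ *connected* if it becomes connected once vertices in the same group are identified.

If $S$ is not connected, then $\kappa(S)=0$. To see this, let $S_1$ be the part connected to the roots and $S_2$ the rest. By induction, the only proper subsets that contribute to (D.2) are $T\subseteq S_1$. By independence of the groups, their sum is $\mathbb E[XK^{S_1}]\,\mathbb EK^{S_2}=\mathbb E[XK^S]$.

### D.2 Bounding One Family

The empty family contributes $(\mathbb EX)^2\le C\delta^2$. Let $S$ be nonempty and connected.

Call a vertex *crowded* if its group contains another vertex of $S$ or another root. The *key* vertices are the roots, the crowded vertices, and the vertices of degree other than two. The others are *inner*. The edges of $S$ split into $P$ paths, possibly closed, whose ends are key and whose interior vertices are inner. Let $l$ be the number of leaves other than the roots.

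**Lemma 2.** *With $\Lambda=Ck^2(D+1)$, we have $|\kappa(S)|\le2\Lambda^P(4\delta)^l\lambda^S$ and $\mathbb E\Pi_S\ge B^{-P}/2$.*

**Proof.** For the second bound, replace one factor $1+K_\omega$ in each path by $1/B$. Then average the inner vertices one at a time, starting from the loose ends. Each average is at least $1-2B\delta$, and $D\delta\to0$.

For the first bound, take disjoint $T,R\subseteq S$. A *segment* is a maximal piece of a path that lies in $R$. A nonroot vertex is *free* if it meets exactly one edge of $T\cup R$, and that edge is in $R$. If there are $a$ segments and $b$ free vertices, we claim that

$$|\mathbb E_TK^R|\le(Ck^2)^a(4\delta)^b\lambda^R.\tag{D.4}$$

The same bound holds for $\mathbb E[XK^R]$, with $T=\emptyset$.

To prove it, first average the interior vertices of the segments. Each is alone in its group and appears in neither $\Pi_T$ nor $X$. A segment becomes a product of kernels. If $e\in\{0,1,2\}$ of its ends are also averaged uniformly, this product is bounded pointwise by $Ck^2\delta^e\prod\lambda_\omega$. For length at least two, use operator norms for the middle kernels, the bound $B$ or $2B\delta$ for the outer ones, and $\lambda_\omega\ge1/k$. For length one, use the same pointwise bounds and the vanishing overall mean.

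Next condition on the assignments of the roots and the remaining nonfree vertices of $T\cup R$. This fixes $\Pi_T$ and $X$. The assignments $\pi(x)$ of the free vertices are drawn without replacement. Relative to independent uniform draws from their groups, their density is a constant at most $2^b$ times

$$\prod_{x\text{ free}}\Big(1-\sum_{x'}\mathbf 1\{\pi(x)=\pi(x')\}\Big).$$

Here $x'$ ranges over the conditioned vertices and earlier free vertices in the group of $x$, of which there are at most $2D+2$.

Expand the product. A choice of $t$ equalities has probability at most $s^{-t}$ and leaves at least $b-2t$ free vertices to be averaged independently. The total factor is at most

$$2^b\sum_t\binom bt\Big(\frac{2D+2}s\Big)^t\delta^{b-2t}\le(4\delta)^b,$$

because $s\delta^2\ge2D+2$. This proves (D.4).

Unrolling (D.2) gives

$$\kappa(S)=\sum(-1)^j\,\mathbb E[XK^{R_0}]\prod_{i=1}^j\mathbb E_{R_0\cup\dots\cup R_{i-1}}[K^{R_i}].$$

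The sum is over ordered partitions $S=R_0\sqcup\dots\sqcup R_j$ in which only $R_0$ may be empty. Call an inner vertex a *break* if its two edges lie in different classes. A break is free for the earlier class, and each nonroot leaf is free for the class of its edge.

A given set of $t$ breaks creates $P+t$ segments and allows at most $(D+1)^{P+t}$ partitions. Hence

$$|\kappa(S)|\le\Lambda^P(4\delta)^l(1+4\Lambda\delta)^D\lambda^S.$$

Finally, $D\Lambda\delta\to0$. ∎

### D.3 Summing over Families

Build $S$ one path at a time from the roots. While possible, start the next path at a key vertex already present. Otherwise, connectedness lets us start a new component of the multigraph at a new vertex in the group of an existing key vertex. Let $j$ be the number of such starts.

Call a path a *return* if it ends in a group that already contains a key vertex. Let $x$ count the returns, and let $x_0\le x$ count those that end at an existing key vertex.

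Among nonroot key vertices, let $z_2$ have degree two and $z_3$ have degree at least three. Counting the creation of key vertices, the ends of paths, and the crowded vertices gives

$$P-x_0+j=l+z_2+z_3,\qquad2P\ge l+2z_2+3z_3,\qquad z_2\le2(j+x).$$

The first two imply $z_3\le l+2x_0-2j$, and hence $P\le2l+5x$. Every nonroot component has two leaves or a return, so $j\le l/2+x$. Since $\delta^2\le n^{-1/10}s^{-1/2}$,

$$\delta^{2l}\le n^{-P/50}\,(sn^{1/10})^x\,s^{-j}.$$

By Lemma 2 and $l\le2P$, the term of $S$ in (D.3) is at most

$$(C\Lambda^2n^{-1/50})^P\,(sn^{1/10})^x\,s^{-j}\prod_{\omega\in S}\nu_\omega\lambda_\omega^2.\tag{D.5}$$

The weights $\nu_\omega\lambda_\omega^2$ sum to $(1+o(1))\mu n$ over the triples at a given user, and to $(1+o(1))\mu m$ at a given item. Their product is $(1+o(1))(N/N_0)^2\le1-\varepsilon$. So the total weight of all paths from a given vertex is at most $C$. It is at most $Cs/n$ if the last vertex must lie in a prescribed group.

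For each path, record the existing key vertex that specifies its start, whether it begins a new component, and the group to which it returns, if any. There are at most $(CD^2)^P$ such records. For a fixed record, summing the product in (D.5) over the new starting vertices and the paths gives at most $C^Ps^j(s/n)^x$.

Since $s^2n^{-9/10}\le1$ and $\Lambda^2D^2\le Cn^{8c_0}$, the sum in (D.3) is at most

$$C\delta^2+\sum_{P\ge1}\big(Cn^{8c_0-1/50}\big)^P\le Cn^{-0.012}.$$

This proves (D.1). ∎

## E Proof of Theorem 4

Thin and split the sample into four independent parts. One has intensity $\alpha N_0$, where $\alpha=1+\varepsilon/2$. The other three have intensity $\varepsilon N_0/6$ each. Call their matrices $A,A_1,A_2,A_3$. We condition on factors in $\mathcal E$, and pass to a subsequence along which $m/n$ converges.

### E.1 A Weak Spectral Estimate

Let $U_w,U_h$ be the orthonormal polar factors of $W,H$. Their entries are $O(\sqrt{k/n})$. By (A.2), $A=\alpha U_wU_h^T+G+o(1)$ in operator norm, where $G=A-\bar A$ and $\mu=\alpha/\sqrt{mn}$. Put $b_+=(\sqrt{\mu m}+\sqrt{\mu n})^2$. We use two known facts.

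- Suppose $G$ has independent centered entries, its largest row and column variance sums $\sigma_1^2,\sigma_2^2$ are of order one, and $\mathbb E\max G_{uv}^2\le(\log n)^{-20}$. Then $\|G\|\le\sigma_1+\sigma_2+o(1)$ in probability. This follows from [18, Theorem 2.7] and [19, Corollary 2.2 and Lemma 2.5].
- Let $A'=\alpha ab^T+G'$, with unit vectors $a,b$, independent $\mathcal N(0,\mu)$ noise, and $\alpha>1$. The top eigenvalue of $A'A'^T$ is $b_++(\alpha-1)^2+o(1)$, and the others are at most $b_++o(1)$. The top eigenvector has a positive limiting squared overlap with $a$ [20].

In our case $\mathbb E\max G_{uv}^2\le C(\log n)^2/k$, so $\|G\|^2\le b_++o(1)$. We transfer the second fact by comparing moments. Let $\mathcal G$ be the symmetric dilation of $G$, and let $\mathcal U=\operatorname{diag}(U_w,U_h)$. For fixed $j\ge2$, we have $\mathbb E|G_{uv}|^j\le C_jk^{1-j/2}/n$.

Fix $t$ and expand $\mathbb E\mathcal G^t$ over walks. Only walks that use every edge at least twice contribute. One with $e$ distinct edges has at most $e+1$ vertices and weight $O(n^{-e}k^{e-t/2})$.

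Thus the leading terms are trees with each edge traversed exactly twice. Such walks are closed, so the off-diagonal entries are $o(1/n)$. On the diagonal, sum the trees from their leaves using the row and column sums of $V$. The limits are the same as for constant variance $\mu$, uniformly on each side.

The variance of an entry of $\mathcal U^T\mathcal G^t\mathcal U$ involves pairs of walks that share an edge and together use every edge at least twice. Their union is connected, so the variance is $O(n\cdot(k/n)^2)$. Since $k^4/n\to0$, we obtain

$$\mathcal U^T\mathcal G^t\mathcal U=\operatorname{diag}(a_tI_k,b_tI_k)+o(1)$$

in operator norm and in probability. The constants $a_t,b_t$ are those of the rank one Gaussian model with flat vectors $a,b$.

Expanding powers of $A$ now gives $U_w^T\phi(AA^T)U_w=c_\phi I_k+o(1)$ for every polynomial $\phi$, where $c_\phi=\lim a^T\phi(A'A'^T)a$. The norms are bounded, so this extends to continuous $\phi$.

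Choose a continuous $\phi$ with values in $[0,1]$, equal to $0$ below $b_++(\alpha-1)^2/3$ and to $1$ above $b_++2(\alpha-1)^2/3$. Then $c_\phi>0$. By Weyl's inequality, $\phi(AA^T)$ has rank at most $k$ with high probability. Factor $m\,\phi(AA^T)=FF^T$, with $F\in\mathbb R^{m\times k}$.

Put $\tau=\log n$, and set to zero the rows of $F$ longer than $\tau\sqrt k$. There are at most $m/\tau^2$ of them. By the fourth moment bound in Lemma 1, the corresponding rows of $W$ have squared operator norm at most $2m/\tau$. Thus, after this change, $\|F\|\le\sqrt m$ and all singular values of $T:=W^TF/m$ lie in $[c,C]$.

### E.2 Estimating Every Correlation

Define

$$F_1=A_1^TF,\qquad X_2=A_2F_1,\qquad X_3=A_3F_1,\qquad\hat\Gamma_w=\frac1k\,X_2\big(X_2^TX_3/m\big)^{-1}X_3^T.$$

Now let $\bar A$ and $\mu\asymp1/n$ refer to the three small parts, and write $G_i=A_i-\bar A$ and $R=\bar A-\mu WH^T$. All bounds below hold simultaneously over rows with probability $1-o(1)$.

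The first fact in E.1 gives $\|F_1\|\le C\sqrt n$. Rows of $\bar A^TF$ have norm $O(\sqrt k)$. Each row of $G_1^TF$ has variance $O(k)$ and jumps $O(\tau)$. By Bernstein's inequality, the rows of $F_1$ have norm at most $C\tau\sqrt k$.

Given $F_1$, the common mean of $X_2$ and $X_3$ is

$$\bar AF_1=\mu m\,\bar AHT+\bar AR^TF+\bar AG_1^TF.$$

We treat the three terms in turn.

- By Lemma 1(ii), the rows of $\bar AH-\mu nW$ have norm $O(n^{-1/10})$.
- By (A.2), $\bar AR^TF$ has rows of norm $O(1)$ and operator norm $O(\sqrt{n/k})$.
- Each row of $\bar AG_1^TF$ has variance $O(k^2/n)$ and jumps $O(\tau\sqrt k/n)$, so its norm is $O(n^{-1/10})$.

With $T'=\mu^2mn\,T$, we can therefore write

$$X_i=WT'+E+\xi_i,\qquad\xi_i=G_iF_1,\qquad i=2,3,$$

where $E$ has rows of norm $O(1)$ and $\|E\|=O(\sqrt{n/k})$.

Given $F_1$, the matrices $\xi_2,\xi_3$ are independent and have independent centered rows. Bernstein's inequality bounds each row by $C\tau\sqrt k$. It also bounds the inner product of a row with any vector $b$ independent of it by $C\tau^2\|b\|$.

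By a second moment calculation, the terms of $X_2^TX_3/m$ that contain $\xi_2$ or $\xi_3$ have Frobenius norm $O(\tau^2k/\sqrt n)$. Hence $X_2^TX_3/m=T'^TT'+O(k^{-1/2})$. Replacing this matrix by $T'^TT'$ changes each entry of $k\hat\Gamma_w$ by $O(\tau^2\sqrt k)$.

After that replacement, the main term is $WW^T$. Every term containing $E$, $\xi_2$ or $\xi_3$ has entries $O(\tau^3\sqrt k)$. Finally, Gaussian concentration gives $\max_{u,u'}|(WW^T/k-\Gamma_w)_{uu'}|\le C\sqrt{\log n/k}$. This proves the first assertion. The items are treated symmetrically.

### E.3 Recovering the Graph

Every vertex has at most $\Delta/\beta$ neighbors. If $u,u'$ are not adjacent, their partial correlation given the neighbors of $u$ is zero. If they are adjacent, every partial correlation is at least $\beta/(1+\Delta)$, by (A.1).

Principal submatrices of $\Gamma_w$ are uniformly well conditioned. So $\hat\Gamma_w$, after symmetrization, estimates all partial correlations given at most $\Delta/\beta$ vertices to within $o(1)$. Declare an edge when all of these estimates exceed $\beta/(2+2\Delta)$. This recovers the graph in polynomial time. ∎

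## F Proofs of the Corollaries

**Proof of Corollary 1.** On a clique, $L_w^{-1}=(I+\mathbf 1\mathbf 1^T)/(1+g)$, so distinct members have correlation $1/2$. Let $\Pi_w,\Pi_h$ be the projections that average over cliques, and put $Z'=\Pi_wZ\Pi_h$. Then $\mathbb E\operatorname{tr}(W^T\Pi_wW)\ge(1/2-o(1))mk$, and likewise for $H$. Independence and rotation invariance give $\mathbb E\|Z'\|_F^2\ge(1/4-o(1))mn$.

Take $N=\alpha N_0$ with $\alpha=(\log n)^2/g$. The Poisson sum $\Pi_w(A-\bar A)\Pi_h$ has jumps $O(1/(g\sqrt k))$ and matrix variance $O(\alpha/g)$. By Bernstein's inequality and (A.2), with high probability

$$\|\Pi_wA\Pi_h-\mu\sqrt k\,Z'\|=o(\alpha).$$

So the best rank $k$ approximation $\hat Z$ of $\Pi_wA\Pi_h/(\mu\sqrt k)$ satisfies $\|\hat Z-Z'\|_F=o(n)$. Replace $\hat Z$ by zero if its Frobenius norm exceeds $2\sqrt{mn}$.

By Lemma 1(iii), $\mathbb E\langle\hat Z,f(Z)-f_0\rangle=f_1\mathbb E\|Z'\|_F^2+o(n^2)$. Hence $f_0+f_1\hat Z$ beats the mean. Theorem 2 with $M\asymp n\sqrt k(\log n)^2$ gives the second assertion, and Theorem 3 gives the third. ∎

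**Proof of Corollary 2.** Let $h=\lfloor\sqrt k/(\log n)^4\rfloor$. Take the item graph empty, and consider all user graphs with at most $h$ neighbors per vertex and edge weight $\beta=1/(10h)$. Adding $\lfloor mh/8\rfloor$ edges one at a time between unsaturated vertices shows that there are at least $\exp(c\,mh\log m)$ such graphs.

By (A.1), adjacent vertices have correlation at least $\beta/1.1$. By the Neumann series for $L_w^{-1}$, nonadjacent vertices have correlation at most $1.1\sum_{j\ge2}\beta^jh^{j-1}<\beta/8$.

This gap is much larger than $(\log n)^3/\sqrt k$. Thresholding the estimate in Theorem 4 therefore identifies the graph with probability $1-o(1)$. The convergence is uniform over the family, since that theorem holds along every sequence of graphs.

By Fano's inequality, a uniformly chosen graph has mutual information at least $c\,mh\log m$ with the sample. For any $Q'$, the average of $\mathrm{KL}(\mathrm{Law}(\text{sample})\|Q')$ over the family is at least this mutual information. ∎
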